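# An Asymptotically Best Minimax Estimator of a Covariance Matrix in a MANOVA Model with Many Bounded Means

Claude

*Autonomous unpublished manuscript*

## Summary

Minimax estimators of a $p\times p$ normal covariance matrix under Stein's loss can be improved by using the $k$ mean observations $X$ of a MANOVA model. We find the limit of this improvement as $k\to\infty$, with $p$ and the error degrees of freedom $n\ge p$ fixed. There is a constant $\rho>0$ below which the risk of a minimax estimator never falls. We construct an estimator that is minimax over the whole parameter space for all large $k$. Its risk tends to $\rho$ uniformly over all covariance matrices and all means whose squared Mahalanobis lengths are $o(\log k)$. The order $\log k$ is sharp. Minimax estimators that use $X$ only through $XX'$ cannot attain $\rho$ uniformly even over bounded means. For large $p$ and $n\ge p^2$, the ratio of $\rho$ to the minimax risk is exponentially small in $p^2$.

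*Key words and phrases:* Conditional risk, Löwner ellipsoid, MANOVA, minimax estimation, nuisance parameters, Stein's loss, Wishart matrix.

*AMS subject classifications:* primary 62C20; secondary 62H12.

## 1 Introduction

We work with the MANOVA model in the form

$$X=(X_1,\dots,X_k),\quad X_i\sim \mathrm N_p(\mu_i,\Sigma),\qquad S\sim \mathrm W_p(n,\Sigma)\quad(n\ge p),\tag{1}$$

where $X_1,\dots,X_k,S$ are independent, and $M=(\mu_1,\dots,\mu_k)$ and $\Sigma>0$ are unknown. A positive definite estimator $\delta$ of $\Sigma$ is evaluated by the risk $R(\delta;M,\Sigma)$ under the loss

$$L(\delta,\Sigma)=\operatorname{tr}(\delta\Sigma^{-1})-\log|\delta\Sigma^{-1}|-p.\tag{2}$$

Write $S=TT'$ with $T$ lower triangular. The estimator of James and Stein [7],

$$\delta^{JS}=T\operatorname{diag}(1/a_i)\,T',\qquad a_i=n+p+1-2i,\tag{3}$$

has a constant risk $r$. This is the minimax risk whether or not $X$ is observed, so an estimator is minimax exactly when its risk never exceeds $r$.

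Dey and Srinivasan [3] and Sheena and Takemura [16] improved on $\delta^{JS}$ by correcting the eigenvalues of $S$. Stein [18] for $p=1$, and Sinha and Ghosh [17] for general $p$, improved on $S/n$ by using $X$. Hara [5] joined the two ideas and obtained minimax estimators that use $X$. Further ones were given by Kubokawa and Srivastava [11]. These estimators depend on $X$ through $XX'$.

At the end of [5] it is observed that the simulated gain does not grow steadily with $k$, and it is suspected that $X$ is not being fully used. This raises the question of what full use would be. How small can the risk of a minimax estimator be at a given $(M,\Sigma)$? Can one estimator reach that value at many parameter points at once?

Call a function $d(S)$ of $S$ alone a *rule*, and write $R(d,\Sigma)$ for its risk. With matrices ordered in the Löwner sense, put

$$\mathcal D=\{d:\ R(d,\Sigma)\le r\ \text{ for all }\Sigma\le I\},\qquad \rho=\inf_{d\in\mathcal D}R(d,I).\tag{4}$$

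The constant $\rho$ depends only on $n$ and $p$. Let

$$\Theta_k(B,j)=\{(M,\Sigma):\ \mu_i'\Sigma^{-1}\mu_i>B\ \text{ for fewer than } j\text{ indices } i\}.\tag{5}$$

We show that $\rho$ bounds the risk of every minimax estimator from below at every point. For fixed $n,p$ and $j_k=o(k)$, some sequence of minimax estimators attains $\rho$ in the limit, uniformly on $\Theta_k(B_k,j_k)$, if and only if $B_k=o(\log(k/j_k))$. On these sets such a sequence is asymptotically at least as good as every other sequence of minimax estimators.

The closest earlier work known to us concerns $p=1$. Rukhin [14, 15] studied how much can be gained by using $X$, and related the asymptotic risk to the estimation of a positive normal mean. Kotekal [10] found the optimal rate for estimating a variance from $X$ alone when the means are bounded. Our problem differs in that minimaxity is required at all means, and this rules out consistency. Problem (4) is of the type introduced by Hodges and Lehmann [6] and studied for a normal mean by Bickel [1]. Marchand and Strawderman [13] treat minimaxity over restricted sets of covariance matrices.

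Section 2 proves the lower bound, and Section 3 constructs the estimators. Section 4 shows when the bound cannot be attained. Section 5 evaluates the size of $\rho$.

## 2 A Lower Bound for All Minimax Estimators

Let $P_\Sigma$ and $E_\Sigma$ refer to the law of $S$, and put $\varphi(x)=x-1-\log x$. By the Bartlett decomposition, $L(\delta^{JS},\Sigma)$ is distributed, for every $\Sigma$, as

$$L_0=\sum_{i=1}^p\varphi(\chi^2_{n+1-i}/a_i)+\sum_{i=1}^{p-1}\chi^2_{p-i}/a_i,\tag{6}$$

with independent chi-square variables. In particular $EL_0^2<\infty$. Since $2\log x\le x$, we also have

$$\operatorname{tr}(\delta\Sigma^{-1})\le 2L(\delta,\Sigma)+2p.\tag{7}$$

Let $\delta$ be minimax and fix a parameter point $((\nu_1,\dots,\nu_k),\Psi)$. Let $Y$ have independent columns $\mathrm N_p(\nu_i,\Psi)$, independent of $S$, and set

$$\bar\delta(S)=E[\delta(Y,S)\mid S].$$

This is finite almost everywhere by (7). For $\Sigma\le\Psi$, draw the $\mu_i$ independently from $\mathrm N_p(\nu_i,\Psi-\Sigma)$. Then $X$ has the law of $Y$. (Normal priors were used in this way by Kiefer and Schwartz [9].) Since the loss is convex, Jensen's inequality gives

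$$R(\bar\delta,\Sigma)\le E\,R(\delta;M,\Sigma)\le r\qquad(\Sigma\le\Psi),\tag{8}$$

where the expectation is over $M$.

Thus the rule $\Psi^{-1/2}\bar\delta(\Psi^{1/2}S\Psi^{1/2})\Psi^{-1/2}$ belongs to $\mathcal D$, and so $\rho\le R(\bar\delta,\Psi)$. At $\Sigma=\Psi$ the means in (8) equal the $\nu_i$. We have obtained the following.

**Theorem 2.1** *For every $k$, every minimax estimator $\delta$ and every $(M,\Sigma)$, we have $R(\delta;M,\Sigma)\ge\rho$.*

Next we give a member of $\mathcal D$ whose risk stays below $r$ by an explicit margin. Like the second class of estimators in [5], it subtracts a multiple of $S$. Put

$$\beta=\sqrt n,\qquad t=\frac{\operatorname{tr}S}{np},\qquad y=\frac{t^\beta}{400},\qquad \psi(t)=\frac1{4pn^{3/2}}\,\frac y{1+y},$$

$$d^\circ=\delta^{JS}-\psi(t)S,\qquad g(\Sigma)=\frac1{1600np}\Big(\frac{\operatorname{tr}\Sigma}p\Big)^\beta .$$

**Lemma 2.1** *$R(d^\circ,\Sigma)\le r-g(\Sigma)$ for $\Sigma\le I$, and $R(d^\circ,\Sigma)\le r+p\log2$ for all $\Sigma$.*

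(Proof) Since $a_i\le2n$, we have $a_i\psi\le1/2$. Hence $\delta^{JS}/2\le d^\circ\le\delta^{JS}$, which gives the second assertion.

Using $\sum a_i=np$ and $-\log(1-u)\le u+u^2$ on $[0,1/2]$,

$$L(d^\circ,\Sigma)-L(\delta^{JS},\Sigma)\le-\psi\,(\operatorname{tr}\Sigma^{-1}S-np)+2n^2p\,\psi^2.$$

Differentiating $E_{c\Sigma}\psi(t)=E_\Sigma\psi(ct)$ at $c=1$ gives $E_\Sigma[\psi(\operatorname{tr}\Sigma^{-1}S-np)]=2E_\Sigma[t\psi'(t)]$. Therefore

$$r-R(d^\circ,\Sigma)\ge\frac1{2np}E_\Sigma\frac{y-y^2/4}{(1+y)^2}\ge\frac1{2np}E_\Sigma(y-3y^2).$$

Let $\bar\sigma=\operatorname{tr}\Sigma/p$. Then $t/\bar\sigma$ is a convex combination of $\chi^2_n/n$ variables. The inequality $(\log\Gamma)'(x)\le\log x$ gives $E(\chi^2_n/n)^s\le e^{s^2/n}$ for $s\ge0$. By Jensen's inequality,

$$E_\Sigma t^\beta\ge\bar\sigma^\beta,\qquad E_\Sigma t^{2\beta}\le e^4\bar\sigma^{2\beta}.\tag{9}$$

For $\bar\sigma\le1$ this yields $E_\Sigma(y-3y^2)\ge\bar\sigma^\beta/800$, because $3e^4<200$. □

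**Lemma 2.2** *Let $\mathcal C_1\supset\mathcal C_2\supset\cdots$ be convex sets of rules with $m=\lim_j\inf_{\mathcal C_j}R(\cdot,I)<\infty$. Suppose $d_j\in\mathcal C_j$ and $R(d_j,I)\to m$. Then $d_j$ converges in probability to a rule $d$, and $R(d,\Sigma)\le\limsup_jR(d_j,\Sigma)$ for every $\Sigma$.*

(Proof) For $l\ge j$ let $e^{x_1},\dots,e^{x_p}$ be the eigenvalues of $d_j^{-1}d_l$. Since $(d_j+d_l)/2\in\mathcal C_j$,

$$E_I\sum_i\log\cosh\frac{x_i}2=\frac{R(d_j,I)+R(d_l,I)}2-R\Big(\frac{d_j+d_l}2,I\Big)\longrightarrow0 .$$

So the sequence is Cauchy in probability for the complete metric $\max_i|x_i|$ on positive definite matrices. A subsequence converges almost everywhere. The laws $P_\Sigma$ are mutually equivalent, and Fatou's lemma completes the proof. □

Apply Lemma 2.2 with all $\mathcal C_j=\mathcal D$. The infimum in (4) is attained by a rule $d^*$. Interlacing any minimizing sequence with $d^*$ shows that the sequence converges to $d^*$.

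If $\operatorname{tr}d>p$, multiplying $d$ by $p/\operatorname{tr}d$ strictly reduces the loss at every $\Sigma\le I$. Hence $\operatorname{tr}d^*\le p$ almost everywhere.

Lemma 2.1 gives $\rho<r$. If $\rho=0$, then $d^*=I$, whose risk is unbounded on $\Sigma\le I$. This proves the next result.

**Theorem 2.2** *We have $0<\rho<r$. Up to null sets there is a unique $d^*\in\mathcal D$ with $R(d^*,I)=\rho$. It satisfies $\operatorname{tr}d^*\le p$, and every minimizing sequence in (4) converges to it in probability.*

## 3 A Class of Minimax Estimators Attaining the Bound

In this section and the next, $n$ and $p$ are fixed, and constants depend only on them.

We look for a statistic that lies above $\Sigma$ with high probability for every $M$, and is close to $\Sigma$ for bounded means. The convex hull of a large normal sample is nearly an ellipsoid (Goodman [4]), and this suggests the following choice.

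For $k\ge p$, let $V$ be the positive definite matrix of smallest determinant satisfying $X_i'V^{-1}X_i\le1$ for all $i$. It defines the Löwner ellipsoid of the points $\pm X_i$. It is almost surely unique, and $V(AX)=AV(X)A'$ for nonsingular $A$. John's theorem [8] states that this ellipsoid, shrunk by the factor $\sqrt p$, lies in the convex hull of the $\pm X_i$. Put

$$\tau=(\log k)^{1/4},\qquad b_k=\sqrt{2\log k}-\tau,\qquad U=V/b_k^2,\qquad \Xi=U^{-1/2}\Sigma U^{-1/2},$$

and let $G$ be the event $\{\Sigma\le U\}=\{\Xi\le I\}$. By equivariance, we may assume $\Sigma=I$ in statements about the eigenvalues of $\Xi$.

The margin $g(\Xi)$ can be arbitrarily small when $M$ is large. For exact minimaxity we therefore need $P(G^c)$ to be small relative to that margin.

**Lemma 3.1** *For all sufficiently large $k$ and all $(M,\Sigma)$,*

$$P(G^c)\le e^{-\tau^2/3}\,E[g(\Xi)1_G]\le e^{-\tau^2/3}.$$

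(Proof) Take $\Sigma=I$ and let $w=\min_{\|u\|=1}\max_i|u'X_i|$. John's theorem gives $w^2\le\lambda_{\min}(V)\le pw^2$. Hence

$$\{w\ge b_k\}\subset G,\qquad \operatorname{tr}\Xi/p\ge\{b_k/(pw)\}^2.\tag{10}$$

We first bound the median of $w$ from below, uniformly in $M$. Put $a=\sqrt{2\log k}-1$. If $w<a$, the almost surely bounded polytope $\{v:|v'X_i|\le1\text{ for all }i\}$ has a vertex $v$ with $\|v\|>1/a$.

A vertex solves $v'X_i=\pm1$ for $p$ linearly independent columns. There are at most $(2k)^p$ choices of these columns and signs. Fix one choice and condition on the chosen columns, so that $v$ is fixed. If $\|v\|>1/a$, each remaining column independently satisfies $|v'X_i|\le1$ with probability at most $1-2\bar\Phi(a)$, whatever its mean. Here $\bar\Phi$ is the standard normal upper tail. Thus

$$P(w<a)\le(2k)^p\exp\{-2(k-p)\bar\Phi(a)\}.$$

Now $\bar\Phi(a)\ge(8\pi)^{-1/2}e^{-(a+1/2)^2/2}$, so $k\bar\Phi(a)\ge c\exp(\tfrac12\sqrt{2\log k})$. The bound therefore tends to zero. For large $k$, a median $m$ of $w$ satisfies

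$$x:=m-b_k\ge\tau-1.$$

The function $w$ is 1-Lipschitz in $X$ for the Frobenius norm. The Gaussian concentration inequality about the median [12] and (10) give

$$P(G^c)\le P(w<m-x)\le e^{-x^2/2}.$$

For large $k$ we have $b_k\ge1$, and the event $\{b_k\le w\le m\}$ has probability at least $1/4$. By (10),

$$E[g(\Xi)1_G]\ge c\,(b_k/m)^{2\beta}\ge c\,(1+x)^{-2\beta}.$$

Finally, $c^{-1}(1+x)^{2\beta}e^{-x^2/2}\le e^{-\tau^2/3}$ for all $x\ge\tau-1$ once $k$ is large. The second inequality holds because $g(\Xi)\le1$ on $G$. □

Take any $d\in\mathcal D$ and put $\eta=\tau^{-1/2}$. Define

$$d^\tau=d\,1_{\{t\le\tau\}}+\delta^{JS}1_{\{t>\tau\}},\qquad d_k=(1-\eta)d^\tau+\eta\,d^\circ .$$

We consider the class of estimators

$$\delta^d_k(X,S)=U^{1/2}\,d_k(U^{-1/2}SU^{-1/2})\,U^{1/2}.\tag{11}$$

Since $X$ and $S$ are independent, the conditional risk of $\delta_k^d$ given $X$ is $R(d_k,\Xi)$. We bound it separately on $G$ and on $G^c$.

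For $\Sigma\le I$, the Cauchy–Schwarz and Markov inequalities together with (9) give

$$R(d^\tau,\Sigma)\le R(d,\Sigma)+\{EL_0^2\cdot P_\Sigma(t>\tau)\}^{1/2}\le R(d,\Sigma)+C_1\tau^{-1}g(\Sigma).$$

For large $k$ we have $C_1/\tau\le\eta/2$. By convexity and Lemma 2.1,

$$R(d_k,\Sigma)\le r-(1-\eta)\{r-R(d,\Sigma)\}-\tfrac12\eta\,g(\Sigma)\qquad(\Sigma\le I).\tag{12}$$

For arbitrary $\Sigma$, put $\Sigma_1=(\Sigma^{-1}+I)^{-1}\le I$ and $z=|I+\Sigma|$. Then

$$\frac{dP_\Sigma}{dP_{\Sigma_1}}=z^{-n/2}e^{npt/2},\qquad L(d,\Sigma)\le L(d,\Sigma_1)+\log z .$$

It follows that

$$E_\Sigma[L(d,\Sigma)1_{\{t\le\tau\}}]\le e^{np\tau/2}z^{-n/2}(r+\log z)\le(r+1)e^{np\tau/2}.$$

With the second part of Lemma 2.1 this gives

$$R(d_k,\Sigma)\le r+C_2e^{np\tau/2}\qquad(\Sigma>0).\tag{13}$$

For large $k$ we have $C_2e^{np\tau/2-\tau^2/3}\le\eta/4$. Combining (12), (13) and Lemma 3.1,

$$R(\delta_k^d;M,\Sigma)\le r-(1-\eta)E[\{r-R(d,\Xi)\}1_G]-\tfrac14\eta\,E[g(\Xi)1_G].\tag{14}$$

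Both integrands are nonnegative, and the last expectation is positive.

**Theorem 3.1** *There is $k_0=k_0(n,p)$ such that, for every $k\ge k_0$ and every $d\in\mathcal D$, the estimator $\delta_k^d$ dominates $\delta^{JS}$. In particular it is minimax.*

Next we evaluate the risk on $\Theta_k(h\log k,1)$. Take $\Sigma=I$. Comparison with a ball gives $|V|^{1/p}\le\max_i\|X_i\|^2$. Moreover, $\max_i\|X_i-\mu_i\|/\sqrt{2\log k}\to1$ in probability. Hence, uniformly in $h\ge0$ and in the parameter,

$$|\Xi|^{1/p}\ge(1+\sqrt{h/2})^{-2}-o_P(1).\tag{15}$$

Suppose $h\to0$. Since $\Xi\le I$ with probability tending to one, (15) shows that $\Xi\to I$ in probability, uniformly in the parameter.

If $(1+\epsilon)^{-1}I\le\Xi\le I$, then $dP_\Xi/dP_I\le(1+\epsilon)^{np/2}$ and $L(d,\Xi)\le L(d,I)+\epsilon\operatorname{tr}d$. So by (7),

$$R(d,\Xi)\le(1+\epsilon)^{np/2}\{(1+2\epsilon)R(d,I)+2p\epsilon\}.$$

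Thus (14) gives $R(\delta^d_k;M,\Sigma)\le R(d,I)+o(1)$ uniformly.

Suppose instead that $h$ is only bounded, and take $d=d^\circ$. Since $\operatorname{tr}\Xi/p\ge|\Xi|^{1/p}$, it follows from (14), (15) and Lemma 2.1 that the risk is eventually bounded away from $r$, uniformly.

We can also allow some means of arbitrary size. Let $1\le j_k=o(k)$, $B_k>0$, and

$$h_k=B_k/\log(k/j_k),\qquad m_k=\lceil\sqrt{k/j_k}\,\rceil .$$

Let $\tilde\delta_k^d$ be the average of $\delta^d_{m_k}(X_J,S)$ over all subsets $J$ of $m_k$ columns of $X$. By convexity, its risk is at most the average of their risks, so it is minimax once $m_k\ge k_0$.

On $\Theta_k(B_k,j_k)$, the proportion of subsets containing a mean that violates the bound is at most $m_kj_k/k\to0$. These subsets have risk at most $r$. The preceding evaluation applies to all other subsets, because $B_k\le2h_k\log m_k$.

**Theorem 3.2** *Let $j_k=o(k)$ and $d\in\mathcal D$. Then $\tilde\delta^d_k$ is minimax for all large $k$. If $h_k\to0$, then*

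$$\limsup_{k\to\infty}\ \sup_{\Theta_k(B_k,j_k)}R(\tilde\delta_k^d;M,\Sigma)\le R(d,I).$$

*If $h_k$ is bounded and $d=d^\circ$, the left side is less than $r$. When $j_k=1$, the same statements hold for $\delta^d_k$.*

**Corollary 3.1** *If $j_k=o(k)$ and $h_k\to0$, the risk of $\tilde\delta_k^{d^*}$ tends to $\rho$ uniformly on $\Theta_k(B_k,j_k)$. Consequently, uniformly on this set,*

$$R(\tilde\delta_k^{d^*};M,\Sigma)\le\inf_{\delta\ \mathrm{minimax}}R(\delta;M,\Sigma)+o(1).$$

The construction does not require knowledge of $B_k$.

## 4 Non-attainability of the Bound

The obstruction is that normally distributed means cannot be distinguished from noise. We say that parameter sets $\Theta_k$ *absorb* a sequence $\kappa_k>0$ if there are $\epsilon_k\to0$ with the following property. Whenever the $\mu_i$ are independent $\mathrm N_p(0,\Delta)$ with $0\le\Delta\le\kappa_k\Sigma$, we have $P\{(M,\Sigma)\notin\Theta_k\}\le\epsilon_k$.

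**Lemma 4.1** *Suppose that $\Theta_k$ absorb $\kappa_k$. Let $\delta_k$ be minimax, and put $s_k=\sup_{\Theta_k}R(\delta_k;M,\Sigma)$.*

*(i) If $\liminf\kappa_k>0$, then $\liminf s_k>\rho$.*

*(ii) If $\kappa_k\to\infty$, then $s_k\to r$.*

(Proof) Pass to a subsequence along which $s_k$ tends to its lower limit $s$. Let $\bar\delta_k$ be the averaged rule of Section 2 with $\nu_i=0$ and $\Psi=\omega_kI$. By (8),

$$R(\bar\delta_k,\Sigma)\le s_k+r\epsilon_k\qquad\text{for }\ \frac{\omega_k}{1+\kappa_k}I\le\Sigma\le\omega_kI.\tag{16}$$

(i) By Theorem 2.1, $s\ge\rho$. Suppose $s=\rho$. Take $\omega_k=1$, and fix $\sigma<1$ with $\sigma\ge1/(1+\kappa_k)$ for large $k$.

Both $\bar\delta_k(S)$ and $\sigma^{-1}\bar\delta_k(\sigma S)$ belong to $\mathcal D$. By (16) at $\Sigma=I$ and $\Sigma=\sigma I$, both are minimizing sequences in (4). Theorem 2.2 then gives $d^*(S)=\sigma^{-1}d^*(\sigma S)$ almost everywhere. Iterating,

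$$\operatorname{tr}d^*(S)=\sigma^l\operatorname{tr}d^*(\sigma^{-l}S)\le p\sigma^l$$

for every $l$. This is impossible because $d^*$ is positive definite.

(ii) Take $\omega_k=\sqrt{1+\kappa_k}$. By (16), $\limsup_kR(\bar\delta_k,\Sigma)\le s$ for every $\Sigma>0$. Apply Lemma 2.2 with $\mathcal C_j$ the convex hull of $\{\bar\delta_k:k\ge j\}$. It gives a rule whose risk is everywhere at most $s$. Hence $s\ge r$, while $s_k\le r$ for all $k$. □

The lemma applies equally along any subsequence of $k$.

The sets $\Theta_k(B_k,j_k)$ absorb $\kappa_k=h_k/8$. Indeed, each $\mu_i'\Sigma^{-1}\mu_i$ is stochastically smaller than $\kappa_k\chi^2_p$, and

$$P(\kappa_k\chi^2_p>B_k)\le2^{p/2}e^{-B_k/(4\kappa_k)}=2^{p/2}(j_k/k)^2 .$$

By Markov's inequality, at least $j_k$ means violate the bound with probability at most $2^{p/2}j_k/k\to0$. Combining Lemma 4.1 with Theorem 3.2, along subsequences where necessary, we obtain the following.

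**Theorem 4.1** *Let $j_k=o(k)$, and put*

$$v_k=\inf_{\delta\ \mathrm{minimax}}\ \sup_{\Theta_k(B_k,j_k)}R(\delta;M,\Sigma).$$

*Then $v_k\to\rho$ if and only if $B_k/\log(k/j_k)\to0$. Also, $v_k\to r$ if and only if $B_k/\log(k/j_k)\to\infty$.*

Now suppose that $\delta_k$ is a function of $(XX',S)$. Its risk is unchanged by $M\mapsto MO$ for orthogonal $O$. By the Schur–Horn theorem, $O$ can be chosen so that $O'M'\Sigma^{-1}MO$ has equal diagonal entries. The maximum risk over $\Theta_k(B_k,1)$ therefore equals the maximum risk over

$$\{(M,\Sigma):\operatorname{tr}(M'\Sigma^{-1}M)\le kB_k\}.$$

These sets absorb $\kappa_k=B_k/(2p)$, since $P(\chi^2_{pk}>2pk)\to0$. Lemma 4.1 now gives the next result.

**Theorem 4.2** *Let $\delta_k$ be minimax estimators that depend on $X$ only through $XX'$, and let $s_k$ be their maximum risks over $\Theta_k(B_k,1)$. If $\liminf B_k>0$, then $\liminf s_k>\rho$. If $B_k\to\infty$, then $s_k\to r$.*

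**Corollary 4.1** *Let $B_k\to\infty$ and $B_k=o(\log k)$. The maximum risk over $\Theta_k(B_k,1)$ tends to $r$ for each of the minimax estimators of [5], and to $\rho$ for $\delta_k^{d^*}$.*

## 5 Size of the Bound

In this section $n\ge p^2$ and $p$ is sufficiently large. The letters $c,C$ denote positive absolute constants.

We first record some properties of $L_0$ in (6). We have $n/2\le a_i\le2n$, so $L_0\ge\chi^2_f/(2n)$ with $f=p(p-1)/2\ge p^2/4$. Chernoff's bound gives $P(\chi^2_f\le f/2)\le e^{-f/16}$.

For $Y_i=\chi^2_{n+1-i}/a_i$, the inequality $\varphi(x)\le(x-1)^2/x$ and Hölder's inequality give

$$\|\varphi(Y_i)\|_2\le\|Y_i-1\|_8^2\,\|1/Y_i\|_4\le C/n,$$

where the norms are $L^q$ norms. Consequently

$$\frac{p^2}{8n}\le r\le\|L_0\|_2\le\frac{Cp^2}n,\qquad P\Big(L_0\le\frac{p^2}{16n}\Big)\le e^{-p^2/64}.\tag{17}$$

For the lower bound on $\rho$ we use a two-point argument in the manner of Brown and Low [2]. Let $\theta=\sqrt{24r/p}$, which is at most 1 for large $p$. Put

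$$\Sigma=I/(1+\theta),\qquad F=\{\operatorname{tr}d^*/p\ge1-\theta/4\}.$$

The arithmetic–geometric mean inequality gives $L(d,\sigma I)\ge p\,\varphi(\operatorname{tr}d/(p\sigma))$. On $F$ we therefore have

$$L(d^*,\Sigma)\ge p\,\varphi(1+\theta/2)\ge p\theta^2/12=2r,$$

so $P_\Sigma(F^c)\ge1/2$. On $F^c$ we have $L(d^*,I)\ge p\theta^2/32=3r/4$. Also

$$E_I\Big(\frac{dP_\Sigma}{dP_I}\Big)^2=\Big\{\frac{(1+\theta)^2}{1+2\theta}\Big\}^{np/2}\le e^{12nr}.$$

The Cauchy–Schwarz inequality gives $P_I(F^c)\ge e^{-12nr}/4$. Hence

$$\rho\ge\tfrac3{16}\,r\,e^{-12nr}\ge r\,e^{-Cp^2}.\tag{18}$$

For the upper bound we use a preliminary test of $\Sigma=I$. Put

$$Q=nL(S/n,I),\qquad \gamma=1/300,\qquad A=\{Q\le E_IQ+\gamma p^2\},\qquad \lambda=nL(\Sigma,I).$$

**Lemma 5.1** *We have $P_I(A^c)\le e^{-cp^2}$. If $\Sigma\le I$ and $\lambda\ge6\gamma p^2$, then $P_\Sigma(A)\le e^{-c\lambda}$.*

(Proof) For $|s|\le1/4$, let $K(s)=\log E_Ie^{-sQ/2}$ and $z_i=\{n(1+s)+1-i\}/2\ge n/8$. By the Wishart integral, $K(s)$ is an affine function of $s$ plus

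$$\sum_i\log\Gamma(z_i)-\tfrac12np(1+s)\log(1+s).$$

Since $(\log\Gamma)''(z)\le1/z+1/z^2$,

$$K''(s)=\frac{n^2}4\sum_i\Big\{(\log\Gamma)''(z_i)-\frac1{z_1}\Big\}\le\frac{n^2}4\sum_i\frac{i+1}{2z_i^2}\le16p^2 .$$

Thus $K(s)\le-sE_IQ/2+8s^2p^2$.

Let the eigenvalues of $\Sigma\le I$ be $e^{-x_i}$. For $0<s\le1/4$ the same integral gives

$$\log E_\Sigma e^{-sQ/2}=K(s)-\frac n2\sum_iH(x_i),\qquad H(x)=sx+(1+s)\log\frac{1+se^{-x}}{1+s}.$$

Here $H(0)=0$ and $H'(x)=s(1-e^{-x})/(1+se^{-x})\ge s(1-e^{-x})/2$. Since $\lambda=n\sum_i(e^{-x_i}-1+x_i)$, we get

$$\log E_\Sigma e^{-sQ/2}\le K(s)-s\lambda/4.$$

Take $s=\gamma/32$. Markov's inequality, applied to $e^{sQ/2}$ and to $e^{-sQ/2}$, gives

$$P_I(A^c)\le e^{-s\gamma p^2/4},\qquad P_\Sigma(A)\le e^{3s\gamma p^2/4-s\lambda/4}.$$

The last bound is at most $e^{-s\lambda/8}$ when $\lambda\ge6\gamma p^2$. □

Let $d^A$ equal $I$ on $A$ and $\delta^{JS}$ on $A^c$. Fix $\Sigma\le I$, keep the notation $x_i$, and put $\ell=L(I,\Sigma)$. Then

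$$R(d^A,\Sigma)-r=E_\Sigma[\{\ell-L(\delta^{JS},\Sigma)\}1_A]\le\ell\,\min\{P(L_0<\ell),\,P_\Sigma(A)\}.\tag{19}$$

We compare this excess with $g(\Sigma)$. Since $x_i\le1+\lambda/n$ and $e^x-1-x\le e^x(e^{-x}-1+x)$ for $x\ge0$,

$$\ell\le(\lambda/n)\,e^{1+\lambda/n}.\tag{20}$$

Let $\bar x$ be the mean of the $x_i$. By convexity,

$$\frac{\bar x^2}{2+\bar x}\le e^{-\bar x}-1+\bar x\le\frac\lambda{np}.$$

Hence $\bar x\le\lambda/(np)+\sqrt{2\lambda/(np)}$, and so $\beta\bar x\le1+2\lambda/p$. Since $\operatorname{tr}\Sigma/p\ge e^{-\bar x}$, it follows from (20) that

$$\ell\le Cp\lambda\,e^{3\lambda/p}\,g(\Sigma).\tag{21}$$

There are two cases.

- If $\lambda\le6\gamma p^2=p^2/50$, then (20) gives $\ell\le p^2/(16n)$. By (17), (19) and (21), the excess is at most $Cp^3e^{3p/50-p^2/64}g(\Sigma)$.
- If $\lambda>p^2/50$, then by Lemma 5.1, (19) and (21), the excess is at most $Cp\lambda e^{3\lambda/p-c\lambda}g(\Sigma)$.

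For large $p$, both bounds are at most $\alpha\,g(\Sigma)$, where $\alpha=e^{-c_1p^2}$ and $c_1>0$ is an absolute constant. By convexity and Lemma 2.1, the rule

$$d^\dagger=(1-\alpha)\,d^A+\alpha\,d^\circ$$

belongs to $\mathcal D$. By (17) and Lemma 5.1,

$$R(d^\dagger,I)\le\|L_0\|_2\,P_I(A^c)^{1/2}+\alpha r\le r\,e^{-cp^2}.$$

Together with (18), this proves the following.

**Theorem 5.1** *There are positive absolute constants $c,C,p_0$ such that, for $p\ge p_0$ and $n\ge p^2$,*

$$e^{-Cp^2}\le\rho/r\le e^{-cp^2}.$$

**Corollary 5.1** *For fixed $p\ge p_0$ and $n\ge p^2$, the explicit estimator $\delta_k^{d^\dagger}$ is minimax for all large $k$. If $B_k=o(\log k)$, its maximum risk over $\Theta_k(B_k,1)$ is at most $re^{-cp^2}+o(1)$.*

The results bear on the closing remark of [5] as follows.

- Part of the saturation in $k$ is unavoidable: for every $k$, the risk of a minimax estimator is at least $\rho>0$.
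- The further loss over bounded means comes from reducing $X$ to $XX'$. The estimators (11) use instead the extreme points of the convex hull of the $\pm X_i$.
- The comparison with the estimators of [5] is asymptotic in $k$. For finite $k\ge k_0$ we have proved domination only of $\delta^{JS}$. The constants $k_0$ and $p_0$ supplied by the proofs are very large, and we have no closed form for $d^*$.
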